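\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Finitely many action changes between jumps]{Sharp rates for risk-sensitive discounted control with finitely many action changes between jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider risk-sensitive discounted continuous-time Markov decision processes on a Borel state space, under the Lyapunov and continuity-compactness conditions of Golui and Pal. Their optimal control may change its action continuously between jumps. We determine how much is lost if the action may change only at the jumps and at $N$ further times over the whole infinite horizon. At each initial state the loss is $O(N^{-2})$. For bounded cost rates it is $O(N^{-3/2})$, uniformly in the state and in the transition rates. Examples show that neither exponent can be improved, and that $N$ times fixed in advance cannot guarantee a uniform loss of smaller order than $N^{-1}$.
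\end{abstract}

\maketitle

\section{INTRODUCTION}
This paper asks how often a risk-averse controller of a continuous-time Markov decision process (CTMDP) has to act. For the expected discounted cost it suffices to choose actions at the jump epochs \cite{F}. Under continuity-compactness conditions the same holds for the exponential utility of an undiscounted cost \cite{Z}. When discounting and risk sensitivity are combined, the effective risk parameter decays with time, and optimal controls depend on the clock. For this effect in discrete time see [\cite{J}, \cite{BPS}]. Optimal Markov controls in continuous time were obtained in [\cite{GS}, \cite{GL}] for finite or countable state spaces, and in [\cite{GZ}, \cite{GP}] for Borel state spaces.

Golui and Pal \cite{GP} allow unbounded transition rates, and cost rates bounded by $\rho_1\log V_0+L_0$ for a Lyapunov function $V_0$. For risk parameter $\theta$ and discount rate $\alpha$, their optimal control has the form $f^*(\theta e^{-\alpha t},\xi_{t-})$. It may therefore need adjusting at every instant of every sojourn. The hunter of their example, on the other hand, is described as choosing one action per sojourn. It is natural to ask how far their theorem can be strengthened towards controls of the second kind.

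The closest quantitative results that we know concern actions held fixed on a time grid of mesh $h$. For finite-state risk-sensitive jump processes on a finite horizon, Zhong and Ouyang \cite{ZO} show that the loss is $\chi h+o(h)$ and identify $\chi$. Their controls do not react to jumps, and $\chi$ depends on the transition rates. For diffusions, error bounds on a grid are given in [\cite{Kr}, \cite{JPR}].

Here the controller may act at every jump and at $N$ further times, which we call revisions. Let $\mathcal E_N(x)$ be the resulting loss from the state $x$. Under the assumptions of \cite{GP} we prove that $\mathcal E_N(x)=O(N^{-2})$ for each $x$. If the cost rate is bounded and $\bar q\le\infty$ is the supremum of the jump rates, we prove that
\[
\sup_x\mathcal E_N(x)\le C\,N^{-2}\sqrt{\min\{N,1+\bar q\}},
\]
where $C$ depends only on $\alpha$, $\theta$ and the cost bound. Thus $O(\varepsilon^{-2/3})$ revisions in total give accuracy $\varepsilon$, however many sojourns there are. We know of no earlier bound of this kind that is independent of the rates. We give matching lower bounds for both estimates. For unbounded costs, and a drift constant $\rho_0<2\alpha$, we also find the worst-case exponent in the $V_0$-weighted norm used in \cite{GP}. It equals $\min\{2,\frac52-\theta\rho_1/\alpha\}$.

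The proof starts from Krylov's idea \cite{Kr} of smoothing the restricted value function to obtain a subsolution. We smooth in time with an exponential kernel, widen the kernel at random times, and slow down the clock in compensation. The transition rates then produce no consistency error. The clock error is essentially a martingale with $N$ steps of size $N^{-2}$, which explains the exponent $3/2$.

Section 2 contains the problem, the assumptions and preliminary bounds. Section 3 establishes a differential inequality, from which Section 4 derives a general upper bound. The main result is in Section 5. The examples that give the lower bounds are in Section 6.

\section{The control problems}
We use the model $\{S,A,(A(x),x\in S),c,q\}$ of \cite{GP}. The spaces $S$ and $A$ are Borel, the sets $A(x)$ are nonempty, $K=\{(x,a):a\in A(x)\}$ is Borel, and $c:K\to[0,\infty)$ is measurable. The transition rate $q$ is conservative and stable. We write
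\[
\tilde q(D|x,a)=q(D\setminus\{x\}|x,a),\qquad q_x(a)=\tilde q(S|x,a),\qquad q^*(x)=\sup_{a\in A(x)}q_x(a)<\infty .
\]
A control is a predictable kernel $\pi_t(da)=\pi(da|\omega,t)$ concentrated on $A(\xi_{t-})$, and $\Pi$ is the set of all controls. Under $P^\pi_x$ the state process $\xi$ starts at $x$, and its jump measure has compensator $\int_A\tilde q(dy|\xi_{t-},a)\pi_t(da)\,dt$.

Fix $\alpha>0$ and $\theta\in(0,1]$. Put $\theta_t=\theta e^{-\alpha t}$, $c_t=\int_Ac(\xi_{t-},a)\pi_t(da)$, and
\[
X=\int_0^\infty\theta_tc_t\,dt,\qquad \tilde J(\theta,x,\pi)=E^\pi_x[e^X],\qquad \tilde J^*(\theta,x)=\inf_{\pi\in\Pi}\tilde J(\theta,x,\pi).
\]

\begin{definition}
A control belongs to $\Pi_N$ if, along every path, $t\mapsto\pi_t$ is piecewise constant and changes only at jump epochs and at no more than $N$ other times. These times, the \emph{revisions}, may depend on the path. The \emph{loss} is
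\[
\mathcal E_N(x)=\inf_{\pi\in\Pi_N}\tilde J(\theta,x,\pi)-\tilde J^*(\theta,x).
\]
\end{definition}
Since $\tilde J\ge1$, the loss in the criterion $\theta^{-1}\log\tilde J$ is at most $\mathcal E_N/\theta$. For bounded $c$ the two losses are comparable.

The following are Assumptions 2.1, 2.2 and 3.1 of \cite{GP}.

\begin{assumption}\label{A1}
For a measurable $V_0\ge1$ and constants $\rho_0,M_0>0$, $L_0\ge0$ and $0<\rho_1<\min\{\alpha,\alpha^2/\rho_0\}$, we have on $K$
\[
\int_SV_0(y)q(dy|x,a)\le\rho_0V_0(x),\quad q_x(a)\le M_0V_0(x),\quad c(x,a)\le\rho_1\log V_0(x)+L_0 .
\]
\end{assumption}

\begin{assumption}\label{A2}
For a measurable $V_1\ge1$ and constants $0<\rho_2<\alpha$, $L_1\ge0$ and $M_1\ge1$, we have $V_0^2\le M_1V_1$ and $\int_SV_1^2(y)q(dy|x,a)\le\rho_2V_1^2(x)+L_1$ on $K$.
\end{assumption}

\begin{assumption}\label{A3}
Each $A(x)$ is compact. The functions $c(x,a)$, $\int_SV_0(y)q(dy|x,a)$ and, for every Borel set $D$, $q(D|x,a)$ are continuous in $a\in A(x)$.
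\end{assumption}

Assumptions \ref{A1} and \ref{A3} are in force throughout Sections 2--5. In particular the process does not explode \cite[Proposition 2.1]{GP}. To treat several Lyapunov functions at once, in Sections 2--4 we fix a measurable $V\ge1$ and constants $\rho,L\ge0$, $p\in[0,1)$ and $\Lambda\in[1,\infty]$ such that, on $K$,
\begin{equation}\label{L}
\int_SV(y)q(dy|x,a)\le\rho V(x),\quad \theta c(x,a)\le\alpha p\log V(x)+L,\quad q_x(a)\le\Lambda V(x).
\end{equation}
The last inequality is void if $\Lambda=\infty$. In Sections 2 and 3, constants $C$ depend only on $\alpha,\theta,\rho,p,L$. Let
\[
V^*=\sup_{t\ge0}e^{-\rho t}V(\xi_t),\qquad \ell(x)=1+\log V(x),\qquad \ell^*=1+\log V^* .
\]

\begin{proposition}\label{P1}
For all $\pi\in\Pi$, $x\in S$ and $t,s\ge0$:
\begin{enumerate}
\item[(a)] $E^\pi_xV(\xi_t)\le e^{\rho t}V(x)$, and $E^\pi_x(V^*)^{v}\le V(x)^{v}/(1-v)$ for $0\le v<1$;
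\item[(b)] $\theta c_t\le\alpha p\log V^*+C(1+t)$ and $\ell(\xi_t)\le\ell^*+\rho t$;
\item[(c)] $0\le\log\tilde J(\theta_t,x,\pi)\le e^{-\alpha t}(p\log V(x)+C)$, and
\[
e^{-C\ell(x)s}\tilde J(\theta_t,x,\pi)\le\tilde J(\theta_{t+s},x,\pi)\le\tilde J(\theta_t,x,\pi).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{L}, $e^{-\rho t}V(\xi_t)$ is a nonnegative local supermartingale, hence a supermartingale. So $P^\pi_x(V^*>y)\le V(x)/y$, and (a) follows. Part (b) is immediate from \eqref{L}, and it gives $X\le p\log V^*+C$.

Let $g(v)=\log E^\pi_xe^{vX}$ and $v_0=2/(1+p)>1$. The function $g$ is convex and nondecreasing, $g(0)=0$, and $g(v)\le vp\log V(x)+C$ on $[0,v_0]$ by (a). Hence $g(e^{-\alpha t})\le e^{-\alpha t}g(1)$, and the slope of $g$ on $[0,1]$ is at most $g(v_0)/(v_0-1)\le C\ell(x)$. This proves (c).
\end{proof}

\section{A differential inequality for the smoothed value functions}
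We first record a dynamic programming inequality for a controller with $n$ revisions left.

\begin{lemma}\label{DP}
There are classes $\mathcal C_0\subset\mathcal C_1\subset\cdots$ of nonrandomized controls, with $\mathcal C_n\subset\Pi_n$, such that the functions
\[
u_n(t,x)=\inf_{\pi\in\mathcal C_n}\tilde J(\theta_t,x,\pi)
\]
are Borel and satisfy, for $n\ge1$, $(x,a)\in K$, $t\ge0$ and $s>0$,
\begin{equation}\label{dp}
u_n(t,x)\le\int_0^s\Gamma(z)\int_Su_n(t+z,y)\tilde q(dy|x,a)\,dz+\Gamma(s)u_{n-1}(t+s,x).
\end{equation}
Here $\Gamma(z)=\exp\big(-q_x(a)z+c(x,a)\int_t^{t+z}\theta_v\,dv\big)$. The bounds of Proposition \ref{P1}(c) hold with $u_n(t,x)$ in place of $\tilde J(\theta_t,x,\pi)$.
\end{lemma}

\begin{proof}
The last assertion holds for any nonempty class of controls, by taking infima.

A Borel set with nonempty compact sections has Borel selectors $f_1,f_2,\dots$ whose values are dense in each section \cite[Theorems 28.8 and 12.13]{Ke}. Apply this to $K$. A \emph{decision} is a pair $(i,s)$, where $s$ is a positive rational or $\infty$. In state $x$ it prescribes holding the action $f_i(x)$ until the next jump or until the time $s$ expires, whichever comes first. The next decision is then taken.

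Let $\mathcal C_n^m$ consist of the controls whose first $m$ decisions are Borel functions of the history, whose later decisions are $(1,\infty)$, and which use only $s=\infty$ after $n$ expirations. Let $u_n^m$ be the corresponding infimum, and put $\mathcal C_n=\bigcup_m\mathcal C_n^m$.

The function $u_n^0$ is the cost of the stationary control $f_1$, so it is Borel. Condition on the end of the first holding period. This shows that $u_n^{m+1}(t,x)$ is at least the infimum, over the admissible first decisions, of the right side of \eqref{dp} with $u^m$ in place of $u$. (For $s=\infty$ the last term is read as $I_{\{q_x(a)=0\}}e^{\theta_tc(x,a)/\alpha}$.) There are countably many decisions, and choosing the first one that is within a factor $1+\eta$ of the infimum is a Borel rule in $(t,x)$. By induction on $m$, using these rules at all stages costs at most $(1+\eta)^{m+1}$ times that infimum. Letting $\eta\downarrow0$, we see that equality holds and that $u_n^{m+1}$ is Borel.

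Now $u_n^m\downarrow u_n$, so dominated convergence gives \eqref{dp} for $a=f_i(x)$ and rational $s$. Each $u_n$ is continuous in time and at most $CV^p$. Moreover,
\[
\sup_{a\in A(x)}\int_{\{V>R\}}V(y)^p\tilde q(dy|x,a)\le R^{p-1}(\rho+q^*(x))V(x)\longrightarrow0\quad(R\to\infty).
\]
Together with Assumption \ref{A3}, this makes the right side of \eqref{dp} continuous in $(a,s)$, which completes the proof.
\end{proof}

For $b>0$ and bounded continuous $f$, let
\[
G_bf(t)=\int_0^\infty b^{-1}e^{-s/b}f(t+s)\,ds .
\]
These operators are positive and satisfy
\begin{equation}\label{res}
b\,(G_bf)'=G_bf-f,\qquad G_b=\frac db\,G_d+\Big(1-\frac db\Big)G_bG_d .
\end{equation}
The second formula is the resolvent identity.

We now tie the width $b$ to the number of revisions left. Let $0<\epsilon\le\frac14$ and $0<h<1$, and put
\[
b^+=b+\epsilon(b^2+h^2).
\]
Let $n(b)\ge0$ be the least number of iterations of $b\mapsto b^+$ that lead from $b$ into $[1,\infty)$. Then $n$ is nonincreasing, and $n(b^+)=n(b)-1$ for $b<1$. For $h^2\le b<1$,
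\begin{equation}\label{step}
b^+\le(1+2\epsilon)b,\qquad \frac1{b+h}-\frac1{b^++h}\ge\frac{\epsilon(b^2+h^2)}{2(b+h)^2}\ge\frac\epsilon4 .
\end{equation}
Summing the second inequality over the iterations gives
\begin{equation}\label{count}
n(h^2)\le\frac4{\epsilon h}.
\end{equation}

Define the smoothed value function
\[
W(\sigma,b,x)=G_b[u_{n(b)}(\cdot,x)](\sigma).
\]
For $\sigma\ge0$, $h^2\le b<1$ and $(x,a)\in K$, define
\begin{equation}\label{par}
\begin{gathered}
\lambda=\max\Big\{q_x(a),\ \theta_\sigma c(x,a)+\frac1{b^+}\Big\},\qquad r=\lambda-q_x(a),\\
d=\frac1{\lambda-\theta_\sigma c(x,a)},\qquad b'=\max\{b,d\}.
\end{gathered}
\end{equation}
Then $b\le b'\le b^+$, and $b'=b^+$ whenever $r>0$.

\begin{lemma}\label{key}
There is a constant $C_1$, depending only on $\alpha,\theta,\rho,p,L$, such that with
\[
\vartheta(\sigma,b,x)=\theta_\sigma\min\{1,\ e^{-\alpha b}+C_1\ell(x)b^2\}
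\]
we have, for all $\sigma\ge0$, $h^2\le b<1$ and $(x,a)\in K$,
\begin{multline}\label{sub}
\frac b{b'}\,\partial_\sigma W(\sigma,b,x)+\int_S[W(\sigma,b',y)-W(\sigma,b,x)]\tilde q(dy|x,a)\\
+r[W(\sigma,b',x)-W(\sigma,b,x)]+\vartheta(\sigma,b,x)c(x,a)W(\sigma,b,x)\ge0 .
\end{multline}
\end{lemma}

\begin{proof}
Fix $\sigma,b,x,a$, and with them the quantities \eqref{par}. Write $c=c(x,a)$, $u=u_{n(b)}(\cdot,x)$, $w=G_bu$, and
\[
F(t)=\int_Su_{n(b')}(t,y)\tilde q(dy|x,a)+r\,u_{n(b')}(t,x).
\]
The function $F$ is bounded and continuous, and $u_{n(b)}\le u_{n(b')}$. If $r>0$, then $n(b')=n(b)-1$, and we integrate \eqref{dp} against $re^{-rs}ds$. If $r=0$, then $\Gamma(s)\le e^{-s/d}$ for $t\ge\sigma$, and we let $s\to\infty$ in \eqref{dp}. In both cases
\[
u(t)\le g(t):=\int_t^\infty\exp\Big(-\int_t^s(\lambda-\theta_vc)\,dv\Big)F(s)\,ds,\qquad t\ge\sigma .
\]
On $[\sigma,\infty)$ the function $g$ is bounded, and $g'=(\lambda-\theta_tc)g-F$. Put
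\[
H(t)=F(t)-(\theta_\sigma-\theta_t)c\,u(t).
\]
Since $\lambda-\theta_tc=1/d+(\theta_\sigma-\theta_t)c$ and $g\ge u$, we get $g-d\,g'\le d\,H$. Therefore
\begin{equation}\label{uH}
u\le g=G_d(g-d\,g')\le d\,G_dH\quad\text{on }[\sigma,\infty).
\end{equation}

We now use \eqref{res} and \eqref{uH} at the point $\sigma$. If $d\ge b$, then
\[
\frac bd\,w'-\frac wd=-\frac ud\ge-G_dH .
\]
If $d<b$, then
\[
w'-\frac wd=-\frac ub-\Big(\frac1d-\frac1b\Big)G_bu\ge-\frac db\,G_dH-\Big(1-\frac db\Big)G_bG_dH=-G_bH .
\]
So in both cases $\frac b{b'}w'-\frac wd+G_{b'}H\ge0$ at $\sigma$. Equivalently,
\begin{equation}\label{pre}
\frac b{b'}\,w'+G_{b'}F-\lambda w+c\,\big\{\theta_\sigma w-G_{b'}[(\theta_\sigma-\theta_{\cdot})u]\big\}\ge0 .
\end{equation}
Since $\lambda=q_x(a)+r$, the first three terms of \eqref{pre} add up to the first three terms of \eqref{sub}.

It remains to bound the expression in braces. It is clearly at most $\theta_\sigma w(\sigma)$. Lemma \ref{DP} gives $u(\sigma+s)\ge e^{-C\ell(x)s}u(\sigma)\ge e^{-C\ell(x)s}w(\sigma)$. Also
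\[
(1-e^{-\alpha s})e^{-C\ell(x)s}\ge\alpha s-\big(\alpha^2/2+\alpha C\ell(x)\big)s^2 .
\]
Integrating in $s$ and using $b\le b'\le2b$, we obtain
\[
G_{b'}[(\theta_\sigma-\theta_\cdot)u](\sigma)\ge\theta_\sigma w(\sigma)\big(\alpha b-C_1\ell(x)b^2\big).
\]
As $1-\alpha b\le e^{-\alpha b}$, the expression in braces is at most $\vartheta(\sigma,b,x)w(\sigma)$.
\end{proof}

\section{The upper bound on the loss}
In this section we integrate \eqref{sub} along an arbitrary control.

\begin{thm}\label{upper}
Suppose that Assumptions \ref{A1} and \ref{A3} and condition \eqref{L} hold. Let $0<\beta\le\frac12$, $\beta\rho<\alpha$ and $p<\kappa<1-\beta$. Then for all $N\ge1$ and $x\in S$,
\begin{equation}\label{main}
\mathcal E_N(x)\le u_N(0,x)-\tilde J^*(\theta,x)\le C\,V(x)^\kappa N^{-3/2}\min\Big\{1,\frac{\Lambda V(x)}N\Big\}^{\beta},
\end{equation}
where $C$ depends only on $\alpha,\theta,\rho,p,L,\beta,\kappa$.
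\end{thm}

\begin{proof}
The first inequality holds because $\mathcal C_N\subset\Pi_N$. For the second, set
\[
\kappa_0=\frac{p+\kappa}2,\qquad k=\frac1{1-\kappa},\qquad m=\frac4{1-\kappa-\beta}\ge4k .
\]
Choose $\delta>0$ with $4\delta\le\kappa-\kappa_0$, $4\delta<\alpha/2$ and $\delta+\beta\rho<\alpha$. Then choose $\epsilon\in(0,\frac14]$ so small that
\[
p':=\frac p{1-2\epsilon}<\kappa_0,\qquad \epsilon_1:=m\,2^{2m+2}\epsilon\le\delta .
\]
From now on constants may also depend on $\beta$ and $\kappa$.

If $N\le4/\epsilon$, then \eqref{main} follows from $u_N\le CV^p$. Otherwise put $h=4/(\epsilon N)<1$, so that $n(h^2)\le N$ by \eqref{count}. Fix $x\in S$ and $\pi\in\Pi$. We bound $u_N(0,x)-\tilde J(\theta,x,\pi)$ in four steps.

\smallskip
Step 1. We construct a clock $\sigma_t$ and a width $b_t$ on an extension of the probability space of $P^\pi_x$. The construction does not affect $\xi$. We write $E$ and $\|\cdot\|_v$ for the expectation and the $L^v$ norm on this extension.

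Disintegrate the measure $\pi_t(da)\tilde q(dy|\xi_{t-},a)$ with respect to $y$. At each jump of $\xi$, draw a mark $a$ from the resulting conditional law, using a fresh independent uniform variable. The marked jumps then have compensator $\pi_t(da)\tilde q(dy|\xi_{t-},a)\,dt$.

Extend \eqref{par} to $b\ge1$ by $b'=b$, $r=0$ and $\lambda=q_x(a)$. Below, $\lambda$, $r$ and $b'$ are evaluated at $(\sigma_t,b_{t-},\xi_{t-},a)$. Take an independent Poisson random measure on $(0,\infty)\times[0,1]\times(0,\infty)$ with Lebesgue intensity. At each of its points $(t,v,z)$, use $v$ to draw $a$ from $\pi_t$, and call $t$ an \emph{alarm} with mark $a$ if $z\le r$. The alarms have compensator $r\,\pi_t(da)\,dt$.

Start from $\sigma_0=0$ and $b_0=h^2$. At each jump or alarm with mark $a$, set $b_t=b'$. In between, keep $b_t$ constant and let
\[
\frac{d\sigma_t}{dt}=\int_A\frac{b_{t-}}{b'}\,\pi_t(da).
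\]
In each state, $r$ is bounded and $b/b'$ is Lipschitz in $\sigma$, uniformly in $a$. Every alarm replaces $b$ by $b^+$, so there are at most $N$ alarms. Hence the processes are well defined. By \eqref{step},
\begin{equation}\label{range}
(1-2\epsilon)t\le\sigma_t\le t,\qquad h^2\le b_t<2 .
\end{equation}
Put $\alpha'=(1-2\epsilon)\alpha\ge\alpha/2$ and
\[
\zeta=\inf\{t:b_t\ge1\},\qquad Y_t=b_t^2+h^2,\qquad D_t=\sigma_t+b_t-t .
\]

\smallskip
Step 2. Write $W_t=W(\sigma_t,b_t,\xi_t)$ and $\vartheta_t=\vartheta(\sigma_t,b_t,\xi_t)\le\theta_{\sigma_t}$, and let
\[
Z_t=\exp\Big(\int_0^{t\wedge\zeta}\vartheta_sc_s\,ds\Big)W_{t\wedge\zeta}.
\]
Before $\zeta$, the drift of $Z$ is the exponential factor times the $\pi_t$-average of the left side of \eqref{sub}. Hence $Z$ is a local submartingale. Proposition \ref{P1}, Lemma \ref{DP} and \eqref{range} give
\begin{equation}\label{dom}
\begin{gathered}
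\int_0^t\theta_{\sigma_s}c_s\,ds\le p'(1-e^{-\alpha't})\log V^*+C,\\
0\le\log W_t\le e^{-\alpha't}\big(p\log V^*+C(1+t)\big).
\end{gathered}
\end{equation}
Thus $\sup_tZ_t\le C(V^*)^{p'}$, which is integrable. Moreover $Z_t\to e^{\hat X}$ as $t\to\infty$, where
\[
\hat X=\int_0^\zeta\vartheta_tc_t\,dt+I_{\{\zeta<\infty\}}\log W_\zeta .
\]
It follows that $Z_0\le Ee^{\hat X}$. Since $n(h^2)\le N$, Lemma \ref{DP} gives $Z_0\ge(1-C\ell(x)h^2)u_N(0,x)$. Therefore
\begin{equation}\label{hat}
u_N(0,x)\le Ee^{\hat X}+CV(x)^\kappa h^2 .
\end{equation}

\smallskip
Step 3. We estimate $Y_t$ and $D_t$. Let $\Phi_t=(e^tV(x))^\delta$ and $\bar X=\int_0^\infty\theta_{\sigma_s}c_s\,ds$. By \eqref{dom}, $\bar X\le p'\log V^*+C$.

Consider a transition with $b'>b$, and let $Y=b^2+h^2$ and $Y'=(b')^2+h^2$. In this case $b'=d$, so
\begin{equation}\label{lb}
\lambda-1/b'=\theta_\sigma c .
\end{equation}
Also $b'-b\le\epsilon Y$, whence $Y'-Y\le2\epsilon b'Y\le Y$. Consequently
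\[
\lambda\big((Y')^{2m}-Y^{2m}\big)\le2m(2Y)^{2m-1}\,2\epsilon Y\,\lambda b'\le\epsilon_1(1+\theta_\sigma c)Y^{2m}.
\]
So $Y_t^{2m}\exp\big(-\epsilon_1\int_0^t(1+\theta_{\sigma_s}c_s)ds\big)$ is a nonnegative local supermartingale. The Cauchy--Schwarz inequality yields $EY_t^m\le(2h^2)^m\big(Ee^{\epsilon_1(t+\bar X)}\big)^{1/2}$. By Proposition \ref{P1}(a),
\begin{equation}\label{Y}
\|Y_t\|_m\le Ch^2\Phi_t .
\end{equation}

Let $M^J$ and $M^A$ be the compensated sums of the increments of $b$ at jumps and at alarms, respectively. As $b$ is nondecreasing and bounded, they are martingales of integrable variation. The drift of $D$ is the $\pi_t$-average of $(b'-b_{t-})(\lambda-1/b')$. So \eqref{lb} gives
\begin{equation}\label{dec}
D_t=h^2+B_t+M_t^J+M_t^A,\qquad 0\le B_t\le Y_t\bar X,
\end{equation}
where $B_t=\int_0^t\int_A(b'-b_{s-})\theta_{\sigma_s}c(\xi_{s-},a)\pi_s(da)\,ds$.

The Poisson random measure is independent of $\xi$ and of the jump marks. Revealing all of these at time $0$ therefore leaves the compensator of the alarms unchanged, and
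\begin{equation}\label{orth}
E[M_t^A\mid\xi_s,\ s\ge0]=0 .
\end{equation}

Let $\nu_t$ be the number of jumps of $\xi$ up to time $t$. Each increment of $b$ up to time $t$ is at most $Y_t$, and their sum is at most $Y_t^{1/2}$. So the quadratic variations satisfy
\[
[M^J]_t+[M^A]_t\le Y_t^{3/2},\qquad [M^J]_t\le Y_t^2\nu_t .
\]
The first bound, \eqref{Y} and the Burkholder--Davis--Gundy inequality give
\[
\|M^J_t\|_{2k}+\|M^A_t\|_{2k}\le Ch^{3/2}\Phi_t .
\]
Proposition \ref{P1}(a) gives $\|\bar X\|_{4k}\le CV(x)^\delta$, so $\|B_t\|_{2k}\le Ch^2\Phi_t^2$. Hence $\|D_t\|_{2k}\le Ch^{3/2}\Phi_t^2$, and
\begin{equation}\label{second}
\|Y_t+D_t^2\|_k\le Ch^2\Phi_t^4 .
\end{equation}

Interpolating between the two bounds on $[M^J]_t$ gives $[M^J]_t^{1/2}\le Y_t^{3/4+\beta/2}\nu_t^\beta$. If $\Lambda<\infty$, then $E\nu_t\le\Lambda V(x)te^{\rho t}$. Apply the Burkholder--Davis--Gundy inequality and then H\"older's inequality with $1/k=(1-\kappa-\beta)+\beta$. This gives
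\[
\|M_t^J\|_k\le C\|Y_t\|_m^{3/4+\beta/2}(E\nu_t)^\beta\le Ch^{3/2+\beta}\Phi_t\big(\Lambda V(x)te^{\rho t}\big)^\beta .
\]
Put $\Delta=h^{3/2}\min\{1,h\Lambda V(x)\}^\beta$, and note that $h^2\le\Delta$. The two estimates of $M^J$ together show that, for every $\Lambda\in[1,\infty]$,
\begin{equation}\label{first}
\|M_t^J\|_k\le C\Delta\,(1+t)e^{\beta\rho t}\Phi_t .
\end{equation}

\smallskip
Step 4. We compare $\hat X$ with $X$. Write $\hat X-X=-\alpha\int_0^\infty\theta_tc_tD_t\,dt+R$, where
\[
R=\int_0^\zeta(\vartheta_t-\theta_t+\alpha\theta_tD_t)c_t\,dt+\int_\zeta^\infty(\alpha D_t-1)\theta_tc_t\,dt+I_{\{\zeta<\infty\}}\log W_\zeta .
\]
For $t<\zeta$, the definition of $\vartheta$, Taylor's formula and \eqref{range} give
\[
0\le\vartheta_t-\theta_{t+D_t}\le C\ell(\xi_t)e^{-\alpha t/2}Y_t,\qquad|\theta_{t+D_t}-\theta_t+\alpha\theta_tD_t|\le Ce^{-\alpha t/2}D_t^2 .
\]
For $t\ge\zeta$ we have $Y_t\ge1$. Hence $|\alpha D_t-1|\le C(Y_t+D_t^2)$ there, and \eqref{dom} gives $\log W_\zeta\le C\ell^*\int_\zeta^\infty(1+t)e^{-\alpha t/2}Y_t\,dt$. By Proposition \ref{P1}(b) we conclude that
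\[
|R|\le C(\ell^*)^2\int_0^\infty(1+t)^2e^{-\alpha t/2}(Y_t+D_t^2)\,dt .
\]
Since $Y_t\le5$ and $|D_t|\le2+t$, the Cauchy--Schwarz inequality in $t$ now gives
\[
|R|+(\hat X-X)^2\le C(\ell^*)^4U,\qquad U:=\int_0^\infty(1+t)^4e^{-\alpha t/2}(Y_t+D_t^2)\,dt .
\]
Both $e^X$ and $e^{\hat X}$ are at most $C(V^*)^{p'}$, and $(V^*)^{p'}(\ell^*)^4\le C(V^*)^{\kappa_0}$. By Taylor's formula,
\begin{equation}\label{taylor}
e^{\hat X}-e^X\le-\alpha\int_0^\infty e^X\theta_tc_tD_t\,dt+C(V^*)^{\kappa_0}U .
\end{equation}

The exponents $k$ and $1/\kappa$ are conjugate, and $\|(V^*)^{\kappa_0}\|_{1/\kappa}\le CV(x)^{\kappa_0}$ by Proposition \ref{P1}(a). By \eqref{second} and the choice of $\delta$, the last term of \eqref{taylor} has expectation at most $CV(x)^\kappa h^2$.

In the first term we insert \eqref{dec}. The bounds of Step 3 make each resulting integral absolutely convergent. The contribution of $h^2+B_t$ is nonpositive. That of $M_t^A$ has mean zero by \eqref{orth}, because $e^Xc_t$ is a function of the path of $\xi$. By \eqref{first}, the contribution of $M_t^J$ has mean at most
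\[
CV(x)^{\kappa_0}\int_0^\infty(1+t)e^{-\alpha t}\|M_t^J\|_k\,dt\le CV(x)^\kappa\Delta .
\]
With \eqref{hat} this proves $u_N(0,x)-\tilde J(\theta,x,\pi)\le CV(x)^\kappa\Delta$. The constant does not depend on $\pi$, and $h=4/(\epsilon N)$. Hence \eqref{main} holds.
\end{proof}

\section{The sharp rates}
We can now state the main result. By Theorem \ref{upper}, its upper bounds are achieved with nonrandomized controls. Its lower bounds apply to all of $\Pi_N$.

\begin{thm}\label{sharp}
Suppose that Assumptions \ref{A1} and \ref{A3} hold, and let $p_0=\theta\rho_1/\alpha$. The following hold for all $N\ge1$, with constants independent of $N$ and $x$.
\begin{enumerate}
\item If $c$ is bounded and $\bar q=\sup_xq^*(x)\in[0,\infty]$, then
\[
\sup_{x\in S}\mathcal E_N(x)\le CN^{-2}\sqrt{\min\{N,1+\bar q\}},
\]
where $C$ depends only on $\alpha$, $\theta$ and $\sup c$.
\item If Assumption \ref{A2} holds, then $\mathcal E_N(x)\le CV_1(x)^{3/2}N^{-2}$.
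\item Suppose that $\rho_0<2\alpha$, which is automatic if $p_0\ge\frac12$. Then, for every $\eta>0$,
\[
\sup_{x\in S}\frac{\mathcal E_N(x)}{V_0(x)}\le\begin{cases}CN^{-2},&p_0<\frac12,\\ C_\eta N^{p_0-5/2+\eta},&p_0\ge\frac12 .\end{cases}
\]
\end{enumerate}
Conversely, for every $\alpha>0$ and $\theta\in(0,1]$ there are countable-state models with $A=[-1,1]$, satisfying Assumptions \ref{A1}--\ref{A3}, in which the reverse inequalities hold for all $N\ge1$, with a positive constant depending only on $\alpha$ and $\theta$. This is so in (1) with $c\le2$, for each $\bar q\in\{2,3,\dots,\infty\}$; in (2) at a fixed state; and in (3) with $\eta=0$, for each $\rho_1\in(0,\alpha)$.
\end{thm}

\begin{proof}
Each upper bound is a case of Theorem \ref{upper}.

For (1), take $V\equiv1$, $\rho=p=0$, $L=\theta\sup c$, $\Lambda=1+\bar q$, $\beta=\frac12$ and $\kappa=\frac14$.

For (2), take $V=V_1^2+L_1/\rho_2$. Then $V_0\le M_1^{1/2}V^{1/4}$, so \eqref{L} holds with $\rho=\rho_2<\alpha$, $p=p_0/4<\frac14$ and finite $L$ and $\Lambda$. Use $\beta=\frac12$ and $\kappa=\frac14$.

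For (3), note that $p_0\ge\frac12$ implies $\rho_1\ge\alpha/2$, and hence $\rho_0<\alpha^2/\rho_1\le2\alpha$. Take $V=V_0$, $\rho=\rho_0$, $p=p_0$, $L=L_0$ and $\Lambda=1+M_0$. Let $\beta=\frac12$ if $p_0<\frac12$, and otherwise let $\beta\in(0,1-p_0)$ be within $\eta$ of $1-p_0$. For any $\kappa\in(p_0,1-\beta)$ we get
\[
\mathcal E_N(x)\le CV_0(x)^{\kappa+\beta}N^{-3/2-\beta}\le CV_0(x)N^{-3/2-\beta}.
\]

The lower bounds follow from Proposition \ref{low} below. For (1), take $\varrho=0$, keep only the levels $j\le\bar q-1$, and start at the level $j=\min\{N,\bar q-1\}$. For (2), start at $j=1$. For (3), take $\varrho=\rho_1$, and start at $j=1$ if $p_0<\frac12$ and at $j=N$ otherwise.
\end{proof}

We do not know whether the factor $N^\eta$ in (3) can be removed. The weighted-norm rate for $p_0<\frac12$ and $\rho_0\ge2\alpha$ is also left open.

\section{Examples and lower bounds}
In both examples the state carries a noisy estimate of the time, and the best action reports the error of that estimate. Let
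\[
z_t=e^{\theta_t/\alpha},\qquad\tau=(3z_0)^{-2},\qquad\gamma=(9+6z_0)^{-1}.
\]
Then $z_t>1$ and $\theta_t\le-\frac{d}{dt}z_t\le z_0$. For integers $j\ge1$, $k\ge0$ and for $a\in[-1,1]$, define $P_0,P_1,P_2$ by the following identity of polynomials in $z$:
\begin{equation}\label{lot}
\sum_{i=0}^2P_i(j,k,a)z^i=\frac{1+z+z^2}3+\gamma(z-1)\Big[\frac{a^2}{\sqrt j}-2a(z-z_{k/j})\Big].
\end{equation}
The coefficients of the last term have modulus at most $\gamma(3+2z_0)=\frac13$, and this term vanishes at $z=1$. So $(P_0,P_1,P_2)$ is a probability vector.

\begin{example}\label{ex1}
\textbf{The Poisson counter.} Fix $\varrho\in[0,\alpha)$. Each level $j\ge1$ consists of states $(j,k)$, $k\ge0$, and three absorbing states $\partial_{j,0},\partial_{j,1},\partial_{j,2}$. All action sets are $[-1,1]$. From $(j,k)$ the process moves to $(j,k+1)$ at rate $j$, and to $\partial_{j,i}$ at rate $P_i(j,k,a)$. The cost rate is $\varrho\log j$ in $(j,k)$ and $\varrho\log j+i$ in $\partial_{j,i}$.
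\end{example}

\begin{proposition}\label{low}
Example \ref{ex1} satisfies Assumptions \ref{A1}--\ref{A3} with $V_0=j$ and $V_1=j^2$ on level $j$, with $\rho_0=\rho_2=\alpha/2$, and with any positive $\rho_1\in[\varrho,\alpha)$. There is $\gamma_1>0$, depending only on $\alpha$ and $\theta$, such that
\[
\mathcal E_N((j,0))\ge\gamma_1\,\frac{j^{\theta\varrho/\alpha+1/2}}{(N+j)^2}\qquad\text{for all }j,N\ge1 .
\]
\end{proposition}

\begin{proof}
The level never changes, so $V_0$ and $V_1^2$ have zero drift. Also $q_x(a)\le j+1\le2V_0$ and $c\le\rho_1\log V_0+2$, and the rates are polynomials in $a$. This verifies the assumptions.

Start from $(j,0)$. Let $T$ be the absorption time and $k_t$ the counter. Under every control, the counter is a Poisson process of rate $j$, killed at an independent exponential time $T$ of rate $1$. On absorption in $\partial_{j,i}$ we have $e^X=j^{\theta\varrho/\alpha}z_T^i$. Hence
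\[
\tilde J(\theta,(j,0),\pi)=j^{\theta\varrho/\alpha}E\int_0^T\!\!\int_A\sum_iP_i(j,k_t,a)z_t^i\,\pi_t(da)\,dt .
\]
Put $\hat a_t=\sqrt j\,(z_t-z_{k_t/j})$. At $z=z_t$ the square bracket in \eqref{lot} equals $[(a-\hat a_t)^2-\hat a_t^2]/\sqrt j$. The Markov control that projects $\hat a_{t-}$ onto $[-1,1]$ minimizes the integrand pointwise, so it is optimal. For any $\pi$ it follows that
\begin{equation}\label{regret}
\tilde J-\tilde J^*\ge\gamma j^{\theta\varrho/\alpha-1/2}E\int_0^T(z_t-1)I_{\{|\hat a_t|\le1\}}\int_A(a-\hat a_t)^2\pi_t(da)\,dt .
\end{equation}

By Kolmogorov's inequality, the event
\[
\Big\{T>\tau,\ \sup_{t\le\tau}|k_t-jt|\le2\sqrt{j\tau}\Big\}
\]
has probability at least $\frac34e^{-\tau}$. On this event $|\hat a_t|\le2z_0\sqrt\tau<1$ for $t\le\tau$, and $k_\tau\le j$. If $\pi\in\Pi_N$, the jumps and revisions then cut $[0,\tau]$ into at most $N+j+1\le2(N+j)$ intervals on which $k_t$ and $\pi_t$ are constant.

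On such an interval, of length $l$, the function $\hat a_t$ decreases with speed at least $\sqrt j\,\theta_\tau$. So for every $a$,
\begin{equation}\label{cube}
\int(a-\hat a_t)^2dt\ge j\theta_\tau^2\,l^3/12 .
\end{equation}
The lengths add up to $\tau$, so by convexity their cubes add up to at least $\tau^3/(4(N+j)^2)$. Inserting this and $z_t-1\ge z_\tau-1$ into \eqref{regret} completes the proof.
\end{proof}

In particular, under the assumptions of \cite{GP} there need be no optimal control in any class $\Pi_N$. The last example shows that the uniform rate $N^{-3/2}$ requires revision times that depend on the path.

\begin{example}\label{ex2}
\textbf{A counter followed by a wait.} Given $N\ge1$, let $n=2N$ and $j=n^2$. There are counting states $k$ and waiting states $k^\circ$ for $k\ge0$, and absorbing states $\partial_0,\partial_1,\partial_2$. All action sets are $[-1,1]$. From $k$ the process moves to $k+1$ at rate $j$ and to $k^\circ$ at rate $1$. From $k^\circ$ it moves to $\partial_i$ at rate $nP_i(j,k,a)$. The cost rate is $i$ in $\partial_i$ and $0$ elsewhere.
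\end{example}

\begin{proposition}
Example \ref{ex2} satisfies Assumptions \ref{A1}--\ref{A3}. There is $\gamma_2>0$, depending only on $\alpha$ and $\theta$, with the following property. If $\pi\in\Pi_N$ makes revisions only within a deterministic set $\mathcal T$ of $N$ times, then
\[
\tilde J(\theta,0,\pi)-\tilde J^*(\theta,0)\ge\gamma_2/N .
\]
\end{proposition}

\begin{proof}
The rates and costs are bounded, so the assumptions hold with $V_0=V_1\equiv1$. Let $T$ be the time of entry into a waiting state $k^\circ$, and let $T'$ be the absorption time. Put $\hat a_t=n(z_t-z_{k/j})$. Since $n/\sqrt j=1$, the argument for \eqref{regret} gives
\[
\tilde J-\tilde J^*\ge\gamma E\int_T^{T'}(z_t-1)I_{\{|\hat a_t|\le1\}}\int_A(a-\hat a_t)^2\pi_t(da)\,dt .
\]
Consider the event
\[
\big\{T\le\tau,\quad(T,T+\tau/n)\cap\mathcal T=\emptyset,\quad|k-jT|\le2\sqrt{j\tau},\quad T'>T+\tau/n\big\}.
\]
The second condition excludes a set of values of $T$ of measure at most $N\tau/n=\tau/2$. By Chebyshev's inequality, the event therefore has probability at least $\frac\tau2e^{-\tau}\cdot\frac34\cdot e^{-\tau}$.

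On this event $\pi_t$ is constant on $(T,T+\tau/n)$, and there $|\hat a_t|\le z_0(2\sqrt\tau+\tau)\le1$. As in \eqref{cube}, the integral over this interval is at least
\[
(z_{2\tau}-1)\,n^2\theta_{2\tau}^2(\tau/n)^3/12 ,
\]
which is a positive constant times $1/N$.
\end{proof}

\end{document}
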